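\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assinner}{Assumption}
\newenvironment{assumption}[1]
  {\renewcommand{\theassinner}{#1}\begin{assinner}}{\end{assinner}}

\newcommand{\md}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\mathrm{av}}
\newcommand{\pie}{\pi^{\varepsilon}}
\newcommand{\piav}{\pi_N^{\mathrm{av}}}
\newcommand{\pih}{\widehat\pi_{\mathsf M}^{\varepsilon,\delta}}

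\title{A short proof of the error bounds for\\ Persistent Contrastive Divergence algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Valsecchi Oliva, Akyildiz and Duncan model persistent contrastive divergence
(PCD) by a slow--fast Langevin diffusion, and bound the weak error between the
invariant measures of its discretisations and the maximum likelihood estimator
(MLE). Their proof rests on a regularity theory for a Poisson equation with a
parameter. We prove the same bound, under the same assumptions, without a
Poisson equation and without estimates on the frozen semigroup. The averaging
error follows from one stationary entropy identity and the Poincar\'e
inequality, and one Taylor expansion treats both integrators. Their
uniform-in-time averaging estimate is no longer needed for this, and we give it
a separate one-page proof.
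\end{abstract}

\section{Introduction}

An energy-based model is a family of densities
$p_\theta(x)=e^{-E(\theta,x)}/Z_\theta$ on $\R^{d_x}$, indexed by
$\theta\in\R^{d_\theta}$. The gradient of its log-likelihood contains an
expectation under $p_\theta$. PCD \cite{Tieleman} estimates this expectation
with particles that are carried over from one parameter update to the next.
The particles lag behind the parameter, and one would like to know how much
bias the lag produces.

Valsecchi Oliva, Akyildiz and Duncan \cite{VAD} answer this for a noisy form of
PCD, with $N$ particles moving $1/\eps$ times faster than the parameter and with
step size $\delta$. Their main theorem bounds the stationary error by three
terms, of orders $\eps$, $\delta$ and a negative power of $N$. The first term is
the hard one. Following \cite{PV,CDGOS}, they solve a Poisson equation for the
particle dynamics at frozen $\theta$ and differentiate the solution twice in
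$\theta$. This takes decay estimates for spatial, parameter and mixed
derivatives of the frozen semigroup. They deduce a uniform-in-time averaging
estimate, and then let time tend to infinity.

The general stationary result of Xie and Zhang \cite{XZ} also goes through
parameter-dependent Poisson equations and a uniform-in-time estimate. Schuh and
Souttar \cite{SS} take a finite-time averaging rate as their input, and Stoltz
and Vanden-Eijnden \cite{SV} expand the invariant measure of a related system on
a compact state space. Closest to our method are the entropy estimates for
coarse-graining in \cite{LL,HNS} and for two-temperature Langevin dynamics in
\cite{AMM}, which use logarithmic Sobolev inequalities for conditional measures.
The reference measure in \cite{AMM} is of the same type as ours. For
non-reversible systems, the entropy bounds in \cite{HNS} are of order $\eps$,
which gives $\sqrt\eps$ for observables. Here we need order $\eps$ for
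observables.

Our contributions are the following.
\begin{itemize}
\item We obtain the averaging term directly at stationarity. The Fisher
information of the particles is at most $\eps$ times the mean of an explicit
function $H$. Since $H$ is centred in the particles, its mean is in turn bounded
by a multiple of the square root of that information. The information is
therefore $O(\eps^2)$, which gives the sharp rate.
\item We treat Euler--Maruyama and S--ROCK by a single one-step lemma, which
uses two derivatives of the test function.
\item We recover the uniform-in-time averaging estimate of \cite{VAD} by an
independent argument. Here we do use a corrector, but its regularity comes from
a single induction.
\end{itemize}
The tools are classical. The entropy identity is a stationary form of the
computation in Yau's relative entropy method \cite{Yau}; see \cite{BR} for
related estimates on invariant measures of diffusions. Bounding a centred term
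by a Dirichlet form is a familiar step in hydrodynamic limits \cite{KL}. Our
point is that together they replace the Poisson equation in this problem.

Section~\ref{sec:background} sets up the dynamics, and Sec.~\ref{sec:main} gives
the results and assumptions. Section~\ref{sec:entropy} contains the entropy
argument. The concentration, averaging and numerical errors are bounded in
Secs.~\ref{sec:averaged}, \ref{sec:error} and \ref{sec:numerical}. The
uniform-in-time estimate is proved in the Appendix.

\section{Background and preliminary results}\label{sec:background}

Given data $y_1,\dots,y_M$ and particles $z=(x^1,\dots,x^N)$, put
\[
V(\theta)=\frac1M\sum_{j=1}^ME(\theta,y_j)+\log Z_\theta,\qquad
E_N(\theta,z)=\sum_{i=1}^N\Big(E(\theta,x^i)-\frac1M\sum_{j=1}^ME(\theta,y_j)\Big).
\]
The MLE $\theta_\star$ minimises $V$, and $p_\theta^{\otimes N}=e^{-E_N-NV}$.
With $b=N^{-1}\nabla_\theta E_N$, the multiscale system of \cite{VAD} for the
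state $s=(\theta,z)$ is
\begin{equation}\label{eq:sde}
\md S_t=f(S_t)\,\md t+\sqrt{2A}\,\md W_t,\qquad
f=\big(b,\,-\eps^{-1}\nabla_zE_N\big),\qquad
A=\operatorname{diag}\big(N^{-1}I_{d_\theta},\,\eps^{-1}I_{Nd_x}\big),
\end{equation}
where $0<\eps\le\eps_0\le1$. Its semigroup is $\cP^\eps_t$, and its generator is
\[
\cG_\eps=\cG_\theta+\eps^{-1}\cG_z,\qquad
\cG_\theta=\langle b,\nabla_\theta\rangle+N^{-1}\Delta_\theta,\qquad
\cG_z=-\langle\nabla_zE_N,\nabla_z\rangle+\Delta_z .
\]
The frozen dynamics, generated by $\cG_z$, preserve $p_\theta^{\otimes N}$. The
averaged dynamics have generator
$\cG_\av=-\langle\nabla V,\nabla_\theta\rangle+N^{-1}\Delta_\theta$, semigroup
$\cP^\av_t$ and invariant measure $\piav\propto e^{-NV}$. The two slow drifts
differ by a multiple of the score of the model,
\begin{equation}\label{eq:g}
g:=b+\nabla V=-N^{-1}\nabla_\theta\log p_\theta^{\otimes N},
\qquad\text{so that}\qquad
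\cG_\theta=\cG_\av+\langle g,\nabla_\theta\rangle .
\end{equation}

\begin{example}
Take the Gaussian model $E(\theta,x)=\frac12(\theta-x)^2$ considered in
\cite{VAD}, with data of mean zero. Then $g=\theta-\bar x$, where $\bar x$ is
the particle mean. Stationarity of $\theta^2$, $\bar x^2$ and $\theta\bar x$
shows that their invariant means are $(1+2\eps)/N$, $2/N$ and $1/N$. Thus
$\theta g$ has mean zero under every $p_\theta^{\otimes N}$, and mean $2\eps/N$
under the joint invariant measure. Proposition~\ref{prop:centred} shows that
such means are $O(\eps)$ in general.
\end{example}

\subsection{Notation}
We write $\nu(F)=\int F\,\md\nu$ and identify measures with their densities. Set
\[
\Pi F(\theta)=\int F(\theta,z)\,p_\theta^{\otimes N}(\md z),
\]
and call $F$ \emph{centred} if $\Pi F\equiv0$. The Euclidean and Frobenius norms
are both written $\|\cdot\|$. Our weights are $\cW_q(s)=(1+\|s\|^2)^{q/2}$ and
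$\cW_{q,q'}(\theta,z)=1+\|\theta\|^q+\|z\|^{q'}$. We abbreviate $m=m_\theta\ge1$
for the order in Assumption~\ref{ass:p} below. Throughout, the test function
$\phi\in C^4_m(\R^{d_\theta})$ is a $C^4$ function for which
\[
\|\phi\|_{4;m}=\sum_{j=0}^4\|\nabla^j\phi\|_{0;m}<\infty,\qquad\text{where}\quad
\|\psi\|_{0;m}=\sup_\theta\frac{\|\psi(\theta)\|}{1+\|\theta\|^m}.
\]
Functions of $\theta$ are also regarded as functions of $(\theta,z)$.

\section{Main results}\label{sec:main}

Let $\pie$ be the invariant measure of \eqref{eq:sde}, and let $\pih$ be that of
its Euler--Maruyama ($\mathsf M=\mathrm{EM}$) or S--ROCK
($\mathsf M=\mathrm{SR}$) discretisation. As in \cite{VAD}, we compare
consecutive members of the list $\pih$, $\pie$, $\piav$, $\delta_{\theta_\star}$.

\medskip
\noindent\textbf{Informal main result.} For admissible $\delta$ and $N\ge N_0$,
\begin{equation}\label{eq:main}
\begin{aligned}
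\big|\pih(\phi)-\phi(\theta_\star)\big|\le{}&
\eps\,C_\av\|\phi\|_{4;m}
+\frac{C_{\mathsf M}\sqrt{C_{\mathrm{der}}}}{\rho_\eps}\|\phi\|_{4;m}\,\delta\\
&+C_{\mathrm{conc}}\|\nabla\phi\|_{0;m}
\big(1+\bar\gamma_{2m}^{1/2}+\|\theta_\star\|^m\big)N^{-1/m_V}.
\end{aligned}
\end{equation}
The precise statement is Theorem~\ref{thm:main}. It is the main theorem of
\cite{VAD}, with a factor $\sqrt3$ removed from the last term. Their companion
estimate, that $\cP^\eps_t\phi-\cP^\av_t\phi=O(\eps)$ uniformly in $t$, is
Theorem~\ref{thm:uit}.

\subsection{Assumptions}\label{sec:assumptions}
Each assumption below is a hypothesis of the main theorem of \cite{VAD}, or an
immediate weakening of one, and we keep the labels used there. We also keep the
convention that the moment conditions \ref{ass:mom} and \ref{ass:num} are
imposed at the polynomial orders that the proofs call for. Only finitely many
orders occur, and they depend only on $m_\theta$, $m_x$ and $q_\av$.

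\subsubsection{Initial assumptions}
\begin{assumption}{$(A_p)$}\label{ass:p}
$\nabla E$ is $C^4$, and $\|\nabla^jE\|\le C\cW_{m_\theta,m_x}$ for $1\le j\le5$.
\end{assumption}
\begin{assumption}{$(A_L)$}\label{ass:L}
$\nabla E$ is globally Lipschitz. We write $L_{N,\eps}$ for a Lipschitz constant
of $f$.
\end{assumption}
The next condition is unlabelled in \cite{VAD}, where it is a hypothesis of the
concentration theorem.
\begin{assumption}{$(A_V)$}\label{ass:V}
$V$ has a unique minimiser $\theta_\star$, and for some $a,\bar a,r_0>0$ and
$m_V\ge2$,
\[
a\|x\|^{m_V}\le V(\theta_\star+x)-V(\theta_\star)\le\bar a\|x\|^{m_V}
\qquad\text{whenever }\|x\|\le r_0 .
\]
\end{assumption}

\subsubsection{Moment and dissipativity assumptions}
\begin{assumption}{$(A^z_\mu)$}\label{ass:dz}
$\langle\nabla_xE(\theta,x),x\rangle\ge r_x\|x\|^2-C(1+\|\theta\|^2)$ with $r_x>0$.
\end{assumption}
\begin{assumption}{$(A^{\mathrm{av}}_\mu)$}\label{ass:dav}
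$\langle\nabla V(\theta),\theta\rangle\ge r_\av\|\theta\|^2-b_\av$ with $r_\av>0$
and $b_\av\ge0$.
\end{assumption}
\begin{assumption}{$(A^\varepsilon_{\mathrm{mom}})$}\label{ass:mom}
$\cP^\eps_t\cW_{q,q'}\le C_{\mathrm{mom}}(q,q')\,\cW_{q,q'}$ for all $t\ge0$ and
$\eps\le\eps_0$. The process has a unique invariant probability measure $\pie$,
and $\cP^\eps_tF\to\pie(F)$ pointwise for continuous $F$ dominated by these
weights.
\end{assumption}
\begin{assumption}{$(A^{\varepsilon,\delta}_{\mathrm{num}})$}\label{ass:num}
For $\delta\le\delta_q$, the transition operator $Q$ of the scheme satisfies
$Q\mathcal V_q\le(1-c_q\delta)\mathcal V_q+B_q\delta$ for some function with
$c_q^-\cW_q\le\mathcal V_q\le c_q^+\cW_q$. The constants are positive and
independent of $\delta$, and $c_q\delta_q\le1$.
\end{assumption}

\subsubsection{Derivative stability assumptions}
Of the frozen drift condition in \cite{VAD} we keep only the case where its
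matrix argument is zero.
\begin{assumption}{$(A^z_\kappa)$}\label{ass:k}
$\nabla_z^2E_N\succeq\kappa I$ with $\kappa>0$.
\end{assumption}
\begin{assumption}{$(A^{\mathrm{av}}_{\mathrm{SES}})$}\label{ass:sav}
$\|\nabla^j\cP^\av_t\phi(\theta)\|\le K_\av\|\phi\|_{4;m}e^{-\rho_\av t}\cW_{q_\av}(\theta)$
for $j=1,2$, with $\rho_\av>0$.
\end{assumption}
\begin{assumption}{$(A^\varepsilon_{\mathrm{SES}})$}\label{ass:se}
$\|\nabla^j\cP^\eps_t\phi(s)\|\le\sqrt{C_{\mathrm{der}}}\,\|\phi\|_{4;m}e^{-\rho_\eps t}\cW_m(s)$
for $j=1,2$. The constants $C_{\mathrm{der}},\rho_\eps>0$ may depend on $N$ and
$\eps$.
\end{assumption}

\subsection{Elementary consequences}\label{sec:elementary}

\paragraph{Moments.}
Let a diffusion $X$ on $\R^n$ have generator
$\cG=\sigma\Delta+\langle c,\nabla\rangle$ with
$\langle c(x),x\rangle\le B-r\|x\|^2$. For $k\ge2$ and
$\gamma=(2(B+\sigma(n+k-2))/r)^{k/2}$,
\[
\cG\|x\|^k\le\tfrac{kr}2\big(\gamma^{2/k}\|x\|^{k-2}-2\|x\|^k\big)
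\le\tfrac{kr}2\big(\gamma-\|x\|^k\big).
\]
Hence $\EE_x\|X_t\|^k\le e^{-krt/2}\|x\|^k+\gamma$, and the invariant $k$th
moment is at most $\gamma$. By \ref{ass:dav} this gives
\begin{equation}\label{eq:gamma}
\piav(\|\theta\|^k)\le\bar\gamma_k:=
\Big(\frac{2(Nb_\av+d_\theta+k-2)}{Nr_\av}\Big)^{k/2}.
\end{equation}
By \ref{ass:dz} it gives $\Pi(\|z\|^k)\le C\cW_k(\theta)$, so $\Pi$ preserves
polynomial growth. Letting $t\to\infty$ in \ref{ass:mom} shows that the moments
of $\pie$ are bounded uniformly in $\eps$.

\paragraph{Score identities.}
By \ref{ass:dz}, $e^{-E(\theta,\cdot)}$ has Gaussian tails, locally uniformly in
$\theta$, so we may differentiate under the integral. This gives
$\nabla V=-\Pi b$, and $\nabla\Pi F=\Pi(\nabla_\theta F-NgF)$ for $F\in C^1$
such that $F$ and $\nabla_\theta F$ have polynomial growth. Consequently
$V\in C^3$, and $\nabla V$, $\nabla^2V$, $g$ and $\nabla_\theta g$ have
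polynomial growth. Taking $F=1$ and then $F=g_i$ yields
\begin{equation}\label{eq:score}
\Pi g=0,\qquad \Pi\big(N\|g\|^2-\nabla_\theta\cdot g\big)=0 .
\end{equation}

\paragraph{Convergence to equilibrium.}
Let $\nu$ be invariant for a Markov semigroup $\cP_t$, and suppose that
$\|\nabla\cP_t\phi\|\le Ce^{-\rho t}\cW_q$ with $\rho>0$. If $\nu$ and $\nu'$
are probability measures with finite moments of order $q+1$, then
\begin{equation}\label{eq:conv}
\nu'(\cP_t\phi)-\nu(\phi)
=\iint\big(\cP_t\phi(x')-\cP_t\phi(x)\big)\,\nu'(\md x')\,\nu(\md x)
\longrightarrow0\qquad(t\to\infty).
\end{equation}

\section{The entropy identity}\label{sec:entropy}

We use two textbook facts.
\begin{itemize}
\item[(F1)] Let $\cG=\nabla\cdot A\nabla+\langle f,\nabla\rangle$, with $A$
constant and positive definite and $f\in C^2$. A probability measure $\pi$ with
$\pi(\cG\chi)=0$ for all $\chi\in C_c^\infty$ has a strictly positive $C^2$
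density. (It has a positive continuous $W^{1,2}_{\mathrm{loc}}$ density by
\cite[\S1.2]{BKR}, which is $C^2$ by interior regularity
\cite[Theorems~8.8 and~9.19]{GT}.) No bound on the density is needed.
\item[(F2)] If $\nu\propto e^{-U}$ with $\nabla^2U\succeq\kappa I$, then
$\kappa\operatorname{Var}_\nu(w)\le\nu(\|\nabla w\|^2)$ for all
$w\in C^1\cap L^2(\nu)$ \cite[Theorem~4.1]{BL}.
\end{itemize}

\subsection{The reference measure}
We compare $\pie$ with its expected limit
\[
\mu(\theta,z)=\piav(\theta)\,p_\theta^{\otimes N}(z).
\]
By \eqref{eq:g}, $N^{-1}\nabla_\theta\log\mu=-\nabla V-g=b-2g$. Therefore
$f=A\nabla\log\mu+v$ with $v=(2g,0)$. Writing
$\cG_\eps^*\rho=\nabla\cdot(A\nabla\rho-f\rho)$, we measure the failure of $\mu$
to be invariant by
\begin{equation}\label{eq:H}
H:=\frac{\cG_\eps^*\mu}{\mu}=-\frac{\nabla\cdot(\mu v)}{\mu}
=2\big(N\|g\|^2-\nabla_\theta\cdot g\big)+2N\langle g,\nabla V\rangle .
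\end{equation}
The function $H$ has polynomial growth and does not depend on $\eps$. By
\eqref{eq:score}, \emph{it is centred}.

\begin{lemma}[Entropy identity]\label{lem:entropy}
Suppose that \ref{ass:p}, \ref{ass:dz}, \ref{ass:dav} and \ref{ass:mom} hold,
and let $w=\sqrt{\md\pie/\md\mu}$. Then
\[
\frac4N\,\mu\big(\|\nabla_\theta w\|^2\big)+\frac4\eps\,\mu\big(\|\nabla_zw\|^2\big)=\pie(H).
\]
\end{lemma}

\begin{proof}
By (F1), $h=w^2$ is positive and $C^2$. It solves $\mathcal Lh=0$, where
\[
\mathcal L\psi:=\mu^{-1}\cG_\eps^*(\mu\psi)
=\nabla\cdot A\nabla\psi+\langle f-2v,\nabla\psi\rangle+H\psi .
\]
We apply $\mathcal L$ to a truncated version of $h\log h$. Take a continuous
$\omega:(0,\infty)\to[0,1]$ with compact support, and define $\beta$ by
$\beta''(r)=\omega(r)/r$ and $\beta(0)=\beta'(0)=0$. Then
$0\le\beta(r)\le C_\omega r$ and $r\beta'(r)-\beta(r)=\int_0^r\omega$. The chain
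rule and $\mathcal Lh=0$ give
\begin{equation}\label{eq:chain}
\mathcal L\beta(h)=\omega(h)\frac{\langle\nabla h,A\nabla h\rangle}{h}-H\int_0^h\omega .
\end{equation}
Let $\chi_R=\chi(\cdot/R)$, where $\chi\in C_c^\infty$ is radially
non-increasing and equals one near the origin. Integrate \eqref{eq:chain}
against $\chi_R\,\mu$. The left side becomes $\mu(\beta(h)\,\cG_\eps\chi_R)$.
Its modulus is at most $C_\omega\pie(|\cG_\eps\chi_R|)=O(1/R)$, because
$\pie(\|f\|)<\infty$.

Now let $R\to\infty$, and then $\omega\uparrow1$. Monotone convergence applies
to the first term on the right, and the second is dominated by
$|H|h\in L^1(\mu)$. We obtain
$\mu(\langle\nabla h,A\nabla h\rangle/h)=\mu(Hh)$, which is the claim.
\end{proof}

\subsection{Centred observables}
Define
\[
[F]_\eps=\pie(F^2)^{1/2}+\pie\big(\Pi(F^2)\big)^{1/2}.
\]
By Sec.~\ref{sec:elementary}, this is bounded uniformly in $\eps$ when $F$ has
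polynomial growth.

\begin{proposition}\label{prop:centred}
Suppose in addition that \ref{ass:k} holds. For every centred $F$ with
$[F]_\eps<\infty$,
\[
|\pie(F)|\le\frac{\eps}{4\kappa}\,[H]_\eps\,[F]_\eps .
\]
\end{proposition}

\begin{proof}
Put $D=\|w-\Pi w\|_{L^2(\mu)}\le1$. Under $\mu$, the operator $\Pi$ is
conditional expectation given $\theta$. Jensen's inequality gives
$\mu(F^2(\Pi w)^2)\le\mu(F^2\,\Pi(w^2))=\pie(\Pi(F^2))$, and centring gives
$\mu(F(\Pi w)^2)=0$. Hence, by Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
|\pie(F)|=\big|\mu\big(F\,(w+\Pi w)(w-\Pi w)\big)\big|\le[F]_\eps\,D .
\end{equation}
Apply in turn (F2) for each fixed $\theta$, Lemma~\ref{lem:entropy}, and
\eqref{eq:CS} for the centred function $H$:
\[
\kappa D^2\le\mu\big(\|\nabla_zw\|^2\big)\le\frac\eps4\,\pie(H)\le\frac\eps4\,[H]_\eps\,D .
\]
Thus $D\le\eps[H]_\eps/(4\kappa)$, and \eqref{eq:CS} finishes the proof.
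\end{proof}

\section{Averaged setting}\label{sec:averaged}

The concentration term comes from Laplace's method, as in \cite{Hwang,VAD}. A
rescaling shortens the computation.

\begin{lemma}\label{lem:conc}
Suppose that $V\in C^1$ satisfies \ref{ass:dav} and \ref{ass:V}, and let
$N_0=\lceil(2\bar ar_0^{m_V})^{-1}\rceil$. There is a constant
$C_{\mathrm{conc}}$, depending only on $V$, such that for $N\ge N_0$,
\[
|\piav(\phi)-\phi(\theta_\star)|\le C_{\mathrm{conc}}\|\nabla\phi\|_{0;m}
\big(1+\bar\gamma_{2m}^{1/2}+\|\theta_\star\|^m\big)N^{-1/m_V}.
\]
\end{lemma}

\begin{proof}
Let $U(x)=V(\theta_\star+x)-V(\theta_\star)$. Integrating \ref{ass:dav} along
rays shows that $U(x)\ge\lambda\|x\|^2$ outside a ball, for some $\lambda>0$. On
that ball, \ref{ass:V} and compactness give $U(x)\ge\underline a\|x\|^{m_V}$ for
some $\underline a>0$. Since $m_V\ge2$, the function $NU(N^{-1/m_V}x)$ is
everywhere at least $\min\{\underline a\|x\|^{m_V},\lambda\|x\|^2\}$. For
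$N\ge N_0$ it is at most $1/2$ on $B=\{\|x\|\le(2\bar a)^{-1/m_V}\}$. The change
of variables $\theta=\theta_\star+N^{-1/m_V}x$ therefore gives
\[
N^{2/m_V}\,\piav\big(\|\theta-\theta_\star\|^2\big)\le
\frac{e^{1/2}}{\operatorname{vol}(B)}\int\|x\|^2
\big(e^{-\underline a\|x\|^{m_V}}+e^{-\lambda\|x\|^2}\big)\,\md x=:C_{\mathrm{conc}}^2 .
\]
Evaluated in polar coordinates, this is the constant of \cite{VAD}. To conclude,
integrate
\[
|\phi(\theta)-\phi(\theta_\star)|\le\|\nabla\phi\|_{0;m}
\big(1+\|\theta\|^m+\|\theta_\star\|^m\big)\|\theta-\theta_\star\|
\]
and use the Cauchy--Schwarz and Minkowski inequalities with \eqref{eq:gamma}.
\end{proof}

\section{Averaging error bound}\label{sec:error}

\begin{theorem}[Stationary averaging error]\label{thm:stat}
Suppose that \ref{ass:p}, \ref{ass:dz}, \ref{ass:k}, \ref{ass:dav},
\ref{ass:sav} and \ref{ass:mom} hold. Then, for all $\eps\le\eps_0$,
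\[
|\pie(\phi)-\piav(\phi)|\le\eps\,C_\av\|\phi\|_{4;m},\qquad
C_\av=\frac{K_\av}{4\kappa\rho_\av}\,
\sup_{\eps\le\eps_0}\Big([H]_\eps\,\big[\|g\|\cW_{q_\av}\big]_\eps\Big)<\infty .
\]
\end{theorem}

\begin{proof}
Let $u_t=\cP^\av_t\phi$. Its first two derivatives have polynomial growth, so
It\^o's formula and stationarity give $\pie(\cG_\eps u_t)=0$. By \eqref{eq:g}
and the backward Kolmogorov equation,
$\cG_\eps u_t=\partial_tu_t+\langle g,\nabla u_t\rangle$. Therefore
\[
\pie(\phi)-\pie(u_T)=\int_0^T\pie\big(\langle g,\nabla u_t\rangle\big)\,\md t .
\]
The function $\langle g,\nabla u_t\rangle$ is centred, because $\Pi g=0$ and
$u_t$ does not depend on $z$. Its modulus is at most
$K_\av\|\phi\|_{4;m}e^{-\rho_\av t}\|g\|\cW_{q_\av}$. By
Proposition~\ref{prop:centred}, the integral is at most
$\eps C_\av\|\phi\|_{4;m}$ in modulus. Finally, $\pie(u_T)\to\piav(\phi)$ by
\eqref{eq:conv}.
\end{proof}

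In \cite{VAD} this bound is deduced from the following estimate. We do not use
it, and prove it in the Appendix.

\begin{theorem}[Uniform-in-time averaging error]\label{thm:uit}
Under the assumptions of Theorem~\ref{thm:stat}, there are orders
$q_\theta,q_z$ and a constant $C'_\av$ such that, for all $\phi\in C^4_m$,
$t\ge0$, $\eps\le\eps_0$ and $(\theta,z)$,
\[
|\cP^\eps_t\phi(\theta,z)-\cP^\av_t\phi(\theta)|\le
\eps\,C'_\av\|\phi\|_{4;m}\cW_{q_\theta,q_z}(\theta,z).
\]
\end{theorem}

\section{Numerical methods}\label{sec:numerical}

In this section constants may depend on $N$, $\eps$ and the scheme, but not on
$\delta$, $s$ or the test function. We follow the usual pattern of local mean
and mean-square errors \cite{MT} and a telescoping sum \cite{TT}.

\subsection{Euler--Maruyama and S--ROCK}
Let $\xi=\sqrt{2A}\,W_\delta$. The Euler--Maruyama step from $s$ is
$\widehat S=s+\xi+\delta f(s)$. The S--ROCK step of \cite{VAD}, with a fixed
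number $J\ge3$ of stages and $c=\delta/J^2$, is
\begin{gather*}
K_0=s,\qquad K_1=s+cf(s),\qquad
K_l=2cf(K_{l-1})+2K_{l-1}-K_{l-2}\quad(2\le l\le J-1),\\
Y=K_{J-1}+\xi/2,\qquad \widehat S=2Y+2cf(Y)-K_{J-2}.
\end{gather*}
By induction, $K_l=s+c\big(lf(K_0)+2\sum_{j=1}^{l-1}(l-j)f(K_j)\big)$. Hence
\begin{equation}\label{eq:srock}
\widehat S=s+\xi+\frac\delta{J^2}\Big(Jf(K_0)+2\sum_{j=1}^{J-2}(J-j)f(K_j)+2f(Y)\Big),
\end{equation}
and the coefficients in the bracket sum to $J^2$.

\begin{lemma}[One-step error]\label{lem:step}
Suppose that \ref{ass:p} and \ref{ass:L} hold, and set
$\bar m=\max\{2,m_\theta,m_x\}$. If $u\in C^2$ and
$\|\nabla u\|,\|\nabla^2u\|\le\cW_m$, then for either scheme and $\delta\le1$,
\[
|Qu-\cP^\eps_\delta u|\le C\delta^2\,\cW_{m+\bar m}.
\]
\end{lemma}

\begin{proof}
Both numerical steps and the exact step
$S_\delta=s+\xi+\int_0^\delta f(S_t)\,\md t$ have the same form: $s+\xi$ plus
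$\delta$ times an average of values $f(X)$, with deterministic weights. Since
$f$ grows linearly, each point $X$ that occurs can be written as
\[
X=s+\zeta+\eta,\qquad \zeta\text{ centred Gaussian (possibly zero)},\qquad
\|\zeta\|_{L^p}\le C_p\sqrt\delta,\qquad \|\eta\|_{L^p}\le C_p\delta\,\cW_1(s),
\]
for all $p<\infty$. This follows by induction for the stages, and by Gr\"onwall's
inequality for $S_t$. The Lipschitz bound gives
$\|f(X)-f(s)\|_{L^p}\le C_p\sqrt\delta\,\cW_1(s)$. Removing $\eta$ by the
Lipschitz bound and expanding to second order in $\zeta$ gives
$\|\EE f(X)-f(s)\|\le C\delta\,\cW_{\bar m}(s)$. So
$\mathcal R=\widehat S-S_\delta$ satisfies
\[
\|\mathcal R\|_{L^p}\le C_p\delta^{3/2}\cW_1(s),\qquad
\|\EE\mathcal R\|\le C\delta^2\cW_{\bar m}(s).
\]
Now write
\[
\EE\big[u(\widehat S)-u(S_\delta)\big]=\langle\nabla u(s),\EE\mathcal R\rangle
+\int_0^1\EE\big\langle\nabla u(S_\delta+r\mathcal R)-\nabla u(s),\mathcal R\big\rangle\,\md r .
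\]
The first term is at most $C\delta^2\cW_{m+\bar m}(s)$ in modulus. The
difference of gradients has $L^2$ norm at most $C\sqrt\delta\,\cW_{m+1}(s)$, so
the second is at most $C\delta^2\cW_{m+2}(s)$.
\end{proof}

\subsection{Combined invariant-measure error}
Put $q=m+\bar m$ and $\delta_*=\min\{1,\delta_q\}$, with $\delta_q$ taken from
\ref{ass:num} for the scheme in question.

\begin{theorem}[Approximation of the MLE]\label{thm:main}
Suppose that the assumptions of Sec.~\ref{sec:assumptions} hold, and let
$N\ge N_0$, $\eps\le\eps_0$ and $0<\delta\le1/\rho_\eps$. For
$\mathsf M=\mathrm{EM}$, let $\delta\le\delta_{4m}$. For
$\mathsf M=\mathrm{SR}$, let $\delta\le\delta_{\mathrm{SR}}:=\delta_*$ and
$\delta L_{N,\eps}<J^2$. Then the scheme has a unique invariant probability
measure $\pih$, and \eqref{eq:main} holds for every
$\phi\in C^4_m(\R^{d_\theta})$. The constants $C_\av$ and $C_{\mathrm{conc}}$
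are those of Theorem~\ref{thm:stat} and Lemma~\ref{lem:conc}, and
$C_{\mathsf M}$ does not depend on $\delta$ or $\phi$.
\end{theorem}

\begin{proof}
If $\delta\le\delta_k$, iterating \ref{ass:num} gives $\sup_nQ^n\cW_k(0)\le C$.
As $Q$ is Feller, the Krylov--Bogoliubov argument yields an invariant
probability measure $\widehat\pi$ with $\widehat\pi(\cW_k)\le C$. Every
transition probability is equivalent to Lebesgue measure. For S--ROCK this holds
because $y\mapsto y+cf(y)$ is a bi-Lipschitz bijection when $cL_{N,\eps}<1$. All
invariant probability measures are thus equivalent, and since distinct ergodic
ones are mutually singular, $\widehat\pi=\pih$ is unique.

Suppose first that $\delta\le\delta_*$, and let $\phi_n=\cP^\eps_{n\delta}\phi$.
By \eqref{eq:conv}, $\widehat\pi(\phi_n)\to\pie(\phi)$. Invariance of
$\widehat\pi$ under $Q$ gives
\[
\widehat\pi(\phi)-\pie(\phi)=\sum_{n\ge0}\widehat\pi(\phi_n-\phi_{n+1})
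=\sum_{n\ge0}\widehat\pi\big(Q\phi_n-\cP^\eps_\delta\phi_n\big).
\]
By Lemma~\ref{lem:step}, \ref{ass:se} and $\rho_\eps\delta\le1$,
\begin{equation}\label{eq:bias}
|\widehat\pi(\phi)-\pie(\phi)|
\le\frac{C\sqrt{C_{\mathrm{der}}}\,\|\phi\|_{4;m}\,\delta^2}{1-e^{-\rho_\eps\delta}}
\le\frac{C_{\mathsf M}\sqrt{C_{\mathrm{der}}}}{\rho_\eps}\|\phi\|_{4;m}\,\delta .
\end{equation}
For Euler--Maruyama, the range $\delta_*<\delta\le\delta_{4m}$ may remain. There
the moment bounds alone show that the left side of \eqref{eq:bias} is at most
$C\|\phi\|_{4;m}\le C\|\phi\|_{4;m}\delta/\delta_*$. So the final bound in
\eqref{eq:bias} persists after enlarging $C_{\mathrm{EM}}$. Adding the bounds of
Theorem~\ref{thm:stat} and Lemma~\ref{lem:conc} gives \eqref{eq:main}.
\end{proof}

\section{Discussion}

The argument works because the frozen dynamics have an explicit invariant
density. The defect $H$ of the candidate limit $\mu$ can then be computed, and
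it is centred. It therefore belongs to the very class of observables that we
want to estimate, which is what closes the inequality in
Proposition~\ref{prop:centred}.

The proof of Theorem~\ref{thm:main} uses \ref{ass:k} only through (F2). So the
theorem remains true if \ref{ass:k} is replaced by a Poincar\'e inequality for
$p_\theta$, uniform in $\theta$, and this allows energies that are not convex in
$x$. As in \cite{VAD}, we have not tracked the dependence of $C_\av$ on $N$, or
that of $C_{\mathsf M}$ on $N$ and $\eps$.

\appendix
\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm:uit}}

We use the corrector method of \cite{CDGOS,VAD}, and obtain regularity by
differentiating the frozen flow, as in \cite{RSX,Qian}. To keep this short we
normalise the corrector at $z=0$ instead of centring it, a device known for
Markov chains \cite{DJLV}. Then only derivatives that involve $z$ have to decay,
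and no limit of a $\theta$-derivative has to be identified.

\paragraph{The frozen flow.}
Let $X_t(s)=(\theta,Z_t)$, where
$Z_t=z-\int_0^t\nabla_zE_N(\theta,Z_r)\,\md r+\sqrt2\,W_t^z$. For each Brownian
path this is an ordinary integral equation with $C^4$ coefficients, so $X_t$ is
$C^4$ in $s$. Call a random field $Y_t(s)$ \emph{tame} if
$\sup_t\|Y_t(s)\|_{L^p}$ has polynomial growth in $s$ for every $p<\infty$. Call
it \emph{decaying} if $e^{\kappa t/2}Y_t$ is tame. By H\"older's inequality, a
product of tame fields is tame, and it is decaying if one factor is. By the
moment bound in Sec.~\ref{sec:elementary}, $F(X_t)$ is tame whenever $F$ has
polynomial growth.

We claim that, for $1\le|\alpha|\le3$, \emph{the derivative $\partial^\alpha X_t$
is tame, and it is decaying if $\alpha$ involves $z$}. Indeed,
$Y_t=\partial^\alpha Z_t$ solves $\dot Y_t=-\nabla_z^2E_N(X_t)Y_t-B_t$ with
$\|Y_0\|\le1$ and a forcing $B_t$ described below. By \ref{ass:k},
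\[
\|Y_t\|\le e^{-\kappa t}+\int_0^te^{-\kappa(t-r)}\|B_r\|\,\md r ,
\]
so $Y$ is tame, or decaying, whenever $B$ is. For a single $z$-derivative,
$B=0$. For a single $\theta$-derivative, $B_t=(\partial^\alpha\nabla_zE_N)(X_t)$
is tame. For $|\alpha|\ge2$, $B_t$ is a sum of terms
\[
(\nabla^j\nabla_zE_N)(X_t)\big[\partial^{\alpha_1}X_t,\dots,\partial^{\alpha_j}X_t\big],
\qquad j\ge2,\quad \alpha_i\ne0,\quad\alpha_1+\dots+\alpha_j=\alpha .
\]
If $\alpha$ involves $z$, then so does some $\alpha_i$. The claim follows by
induction on $|\alpha|$. By the chain rule it also holds with $b(X_t)$ in place
of $X_t$.

\paragraph{The corrector.}
These bounds allow us to differentiate $b_t(s)=\EE\,b(X_t(s))$ twice under the
expectation, with continuous derivatives. The function
$b_t(\theta,z)-b_t(\theta,0)$ and its derivatives up to order two are bounded by
$Ce^{-\kappa t/2}\cW_k(s)$ for some $k$. For derivatives that involve $z$, this
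is the claim. In the other cases, write the difference inside the expectation as
the integral of one more $z$-derivative along the segment $[0,z]$. Hence
\[
\Phi(\theta,z)=\int_0^\infty\big(b_t(\theta,z)-b_t(\theta,0)\big)\,\md t
\]
is $C^2$, and $\Phi$, $\nabla\Phi$ and $\nabla^2\Phi$ have polynomial growth.
The same decay, together with $\Pi b_t=\Pi b$, shows that $b_t\to\Pi b$. Since
$\cG_zb_t=\partial_tb_t$, we conclude that $\cG_z\Phi=\Pi b-b=-g$.

\paragraph{The estimate.}
Let $u_t=\cP_t^\av\phi$ and $\psi_t=\langle\Phi,\nabla u_t\rangle$. As
$\nabla V\in C^2$, interior parabolic regularity \cite[Chapter~3]{Friedman}
shows that $\nabla u$ is $C^{1,2}$ for $t>0$. Differentiating
$\partial_tu_t=\cG_\av u_t$ gives
$(\cG_\theta-\partial_t)\nabla u_t=\nabla^2u_t\,g+\nabla^2V\,\nabla u_t$. By
\eqref{eq:g} and $\cG_z\Phi=-g$,
\[
(\cG_\eps-\partial_t)(u_t+\eps\psi_t)=\eps R_t,\qquad
R_t=\langle\cG_\theta\Phi,\nabla u_t\rangle
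+\frac2N\operatorname{Tr}\big(\nabla_\theta\Phi\,\nabla^2u_t\big)
+\big\langle\Phi,\nabla^2u_t\,g+\nabla^2V\,\nabla u_t\big\rangle .
\]
By \ref{ass:sav},
$|\psi_t|+|R_t|\le C\|\phi\|_{4;m}e^{-\rho_\av t}\cW_{q_\theta,q_z}$ for some
orders $q_\theta,q_z$ and some $C$, none of which depends on $\eps$.

Apply It\^o's formula to $(u_{t-r}+\eps\psi_{t-r})(S_r)$ for $0\le r\le t'<t$.
The gradient has polynomial growth, so by \ref{ass:mom} the stochastic integral
has mean zero. Thus
\[
\cP^\eps_{t'}u_{t-t'}-u_t
=\eps\Big(\psi_t-\cP^\eps_{t'}\psi_{t-t'}+\int_0^{t'}\cP^\eps_rR_{t-r}\,\md r\Big).
\]
By \ref{ass:mom} again, the right side is at most
$\eps\,C(1+C_{\mathrm{mom}}+C_{\mathrm{mom}}/\rho_\av)\|\phi\|_{4;m}\cW_{q_\theta,q_z}$
in modulus. As $t'\uparrow t$, the left side tends to
$\cP^\eps_t\phi-\cP^\av_t\phi$, by continuity and uniform integrability. This
proves the theorem for $t>0$, and the case $t=0$ is trivial. \qed

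\end{document}
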